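\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Ld}{L_\delta}

\begin{document}
\title{Switching Differentiator: A Counterexample and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park's switching differentiator, with gains $k>0$ and $L$, was claimed to recover $\dot a$ asymptotically whenever $|\ddot a|\le L^*<L$. This claim cannot be proved at full strength, because it is false for all $k>0$ and $L>L^*>0$. An explicit counterexample is given. Convergence from every initial state is then proved in a few lines under the added assumption $\|\ddot a-\dddot a/k\|_\infty<L$. That proof also covers the reduced system which Park analyzed with the Lambert $W$ function. Finally, under the original assumption alone and with $L^*>0$, the worst asymptotic error is determined exactly. It lies strictly between $L^*/k$ and $2L^*/k$. All results concern the first-order differentiator without noise.
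\end{abstract}

\section{Introduction}
Many feedback laws need the derivative of a measured signal in real time. Standard estimators include the high-gain observer \cite{Khalil} and the sliding mode differentiator \cite{Levant98}. Park \cite{Park} proposed a switching differentiator (SD) made of one linear term and one integrated sign term. Theorem~1 of \cite{Park} asserts that its error tends to zero as soon as the switching gain exceeds a bound on the second derivative of the signal. The argument substitutes a presumed worst case for that derivative, and then studies a return map by means of the Lambert $W$ function and plots. (We refer throughout to the arXiv text. The later article \cite{PKP} was not consulted.)

The closest earlier work is the velocity observer of Xian \emph{et al.} \cite{XianObs} and the robust integral of the sign of the error (RISE) method \cite{XianRISE}. There the switching gain must dominate both the disturbance and a multiple of its derivative. Patil \emph{et al.} \cite{Patil22} proved exponential convergence for RISE with a state-dependent auxiliary function, and a short version for an observer is \cite[Lemma~1]{Patil26}. These designs have an extra linear feedback term, which puts the negative square of the derivative error into the Lyapunov inequality. The SD lacks that term, so those results do not cover it.

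In this paper, the assertion of \cite{Park} is first shown to be false for every $L^*>0$ and all admissible gains (Theorem~\ref{th:false}). A proof of it as stated is therefore impossible, and two replacements are proved instead. Theorem~\ref{th:conv} keeps the conclusion and adds a condition on the third derivative. Its Lyapunov function and the form of its gain condition come from the RISE literature just cited. One integration by parts makes up for the missing linear term, so that no switching times, special functions, invariance principle or Barbalat lemma are needed. Theorem~\ref{th:sharp} keeps the original assumption and gives the best possible bound on the asymptotic error. It uses the classical idea of majorant curves \cite{Levant93,Levant98}. We know of no earlier statement of Theorem~\ref{th:false} or Theorem~\ref{th:sharp}. The three proofs are self-contained and independent of one another.

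\section{Main Result}
\subsection{Switching Differentiator}
Let $a\in C^1[0,\infty)$ have a locally absolutely continuous derivative. The assumption of \cite{Park} is
\begin{equation}\label{A}
|\ddot a(t)|\le L^*<L,\qquad k>0,
\end{equation}
and the SD is
\begin{equation}\label{sd}
\dot\alpha=k(a-\alpha)+\sigma,\qquad \dot\sigma=L\sgn(a-\alpha).
\end{equation}
Relations involving derivatives are understood almost everywhere. Put $\Ld=L-L^*$, and write $x=a-\alpha$ and $y=\dot a-\sigma$ for the errors called $e_\alpha$ and $e_\sigma$ in \cite{Park}. Solutions are taken in Filippov's sense \cite{Filippov}. That is, $x$ and $y$ are locally absolutely continuous on $[0,\infty)$ and
\begin{equation}\label{err}
\dot x=y-kx,\qquad \dot y=\ddot a-Ls,
\end{equation}
where $|s(t)|\le1$, and $s(t)=\sgn x(t)$ whenever $x(t)\ne0$. In particular, $x$ is $C^1$ and $|\dot y|\le2L$. Zeros of $x$ at which $\dot x\neq0$ are isolated, hence countable. At all other times $|x|$ has derivative $s\dot x$, which gives the standard identity (cf.\ \cite{Kamal})
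\begin{equation}\label{abs}
\tfrac{d}{dt}|x|=s\dot x .
\end{equation}

The claim of \cite{Park} is that \eqref{A} implies $y(t)\to0$.

\begin{theorem}\label{th:false}
Let $k>0$ and $L>L^*>0$. There is a $C^2$ signal with $|\ddot a|\le L^*$ and $|\dddot a|=kL$ for which \eqref{sd} has a solution with $\alpha(0)=\sigma(0)=0$ and $\dot a-\sigma\not\to0$.
\end{theorem}

\begin{proof}
Fix $0<T\le 2L^*/(kL)$ and define
\[
x(t)=\tfrac L2\,t(T-t)\ \text{ on }[0,T],\qquad x(t+T)=-x(t).
\]
Then $x$ is $C^1$, $\ddot x=-L\sgn x$ and $|\dot x|\le LT/2$. Set
\[
a=\tfrac{LT}{2}\,t+k\!\int_0^t\! x\,d\tau,\qquad
\alpha=a-x,\qquad \sigma=\tfrac{LT}{2}-\dot x .
\]
Differentiation gives $\dot\alpha=kx+\sigma$ and $\dot\sigma=L\sgn x$, and both states start at zero. Moreover $|\ddot a|=k|\dot x|\le L^*$ and $|\dddot a|=kL$. But $\dot a-\sigma=kx+\dot x$ equals $(-1)^nLT/2$ at $t=nT$.
\end{proof}

This solution crosses $x=0$ transversally at every zero, so the failure does not depend on the meaning given to $\sgn 0$.

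The faulty step in \cite{Park} is the assumption that $\ddot a=L^*\sgn x$ is the worst case. By \eqref{err} and \eqref{abs},
\[
\tfrac{d}{dt}\bigl(\tfrac12\dot x^2+L|x|\bigr)=-k\dot x^2+\ddot a\,\dot x .
\]
For $\ddot a=L^*\sgn x$, the last term integrates to zero between two zeros of $x$, so this input supplies no net energy. An input with the sign of $\dot x$ does supply energy, and at low speeds it can cancel the damping. The signal above has $\ddot a=k\dot x$ and cancels it exactly.

\subsection{Convergence Under a Third-Derivative Condition}
\begin{theorem}\label{th:conv}
Assume \eqref{A}. Assume also that $\ddot a$ is locally absolutely continuous and that
\begin{equation}\label{B}
N:=\esssup_{t\ge0}\,\bigl|\ddot a-\dddot a/k\bigr|<L .
\end{equation}
Then every solution of \eqref{sd} satisfies $a-\alpha\to0$ and $\dot a-\sigma\to0$.
\end{theorem}

\begin{proof}
The function $V=\frac12y^2+L|x|-\ddot a\,x$ is locally absolutely continuous, and
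\begin{equation}\label{V}
\tfrac12y^2+\Ld|x|\le V\le\tfrac12y^2+2L|x| .
\end{equation}
By \eqref{err} and \eqref{abs},
\begin{align*}
\dot V&=y\dot y+(Ls-\ddot a)\dot x-\dddot a\,x
       =kx\dot y-\dddot a\,x\\
      &=-kL|x|+(k\ddot a-\dddot a)x\le-k(L-N)|x| .
\end{align*}
Hence $V$ is nonincreasing, $x$ and $y$ are bounded, and $\int_0^\infty|x|\,dt<\infty$. Since $y=\dot x+kx$,
\[
y^2=\tfrac{d}{dt}(xy)+(ky-\dot y)\,x .
\]
Both $xy$ and $ky-\dot y$ are bounded, so $\int_0^\infty y^2\,dt<\infty$. By \eqref{V}, the nonnegative nonincreasing function $V$ is integrable. It therefore tends to zero, and so do $x$ and $y$.
\end{proof}

The system actually analyzed in \cite{Park} is $\dot x=y-kx$, $\dot y=-\Ld\sgn x$. This is \eqref{err} with $a\equiv0$ and gain $\Ld$, for which \eqref{B} holds for every $k>0$. The proof above, with $V=\frac12y^2+\Ld|x|$ and $\dot V=-k\Ld|x|$, thus replaces the whole return-map analysis of \cite{Park}.

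If $|\dddot a|\le M$, then \eqref{B} follows from the RISE-type condition
\[
k>\frac{M}{L-L^*}.
\]
For such signals the original rule $L>L^*$ can be kept, provided that $k$ is large enough. A lower bound on $k$ is unavoidable when $L^*>0$, since Theorem~\ref{th:false} gives a failure within this class whenever $k\le M/L$. Nor can the right side of \eqref{B} be replaced by a larger number when $L^*>0$. Indeed, the signal of Theorem~\ref{th:false} has $N\le L+kLT/2$, and $T$ may be arbitrarily small.

\subsection{Exact Error Under the Original Assumption}
It remains to find what \eqref{A} alone guarantees. Put $u_*=(L+L^*)/k$ and
\[
F(u)=\int_0^u\!\frac{w\,dw}{L-L^*+kw},\quad
G(u)=\int_0^u\!\frac{w\,dw}{L+L^*-kw},
\]
for $u\ge0$ and $0\le u<u_*$ respectively. Both functions increase, $G(u)\to\infty$ as $u\uparrow u_*$, and
\[
(G-F)'(u)=\frac{2u\,(ku-L^*)}{L^2-(ku-L^*)^2}.
\]
If $L^*>0$, then $G-F$ decreases strictly from $0$ on $[0,L^*/k]$, and afterwards increases strictly to infinity. It has a unique positive zero $R$, and $R>L^*/k$. Substituting $z=ku-L^*$ and discarding the odd part of the integrand gives
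\[
(G-F)(2L^*/k)=\frac{2}{k^2}\int_{-L^*}^{L^*}\frac{z^2\,dz}{L^2-z^2}>0 .
\]
Consequently
\begin{equation}\label{Rbounds}
L^*/k<R<2L^*/k\qquad(L^*>0).
\end{equation}
If $L^*=0$, put $R=0$. In both cases $G(u)\le F(u)$ holds exactly when $u\le R$.

\begin{theorem}\label{th:sharp}
Under \eqref{A}, every solution of \eqref{sd} satisfies
\[
\limsup_{t\to\infty}|\dot a(t)-\sigma(t)|\le R .
\]
Equality is attained, with $\alpha(0)=\sigma(0)=0$, by a signal that satisfies \eqref{A} and has piecewise constant $\ddot a$.
\end{theorem}

\begin{proof}
Write $v=\dot x$ and $\ell=\limsup_{t\to\infty}|y|$. If $x$ were positive on a half-line, then $\dot y\le-\Ld$ there and $\dot x\le y\to-\infty$, which is absurd. The negative case is symmetric, so the zero set $Z$ of $x$ is unbounded. Call an interval between two consecutive zeros an \emph{arc}. After the first zero, every time outside $Z$ lies in an arc. Since $y$ is monotone on each arc and $y=v$ on $Z$,
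\begin{equation}\label{ell}
\ell=\limsup_{t\to\infty,\ t\in Z}|v(t)| .
\end{equation}

Consider an arc, and let $p$ and $q$ be the values of $|v|$ at its left and right ends. By symmetry, assume $x>0$ inside it, so that
\begin{equation}\label{v}
\dot v=-kv-L+\ddot a .
\end{equation}
Then $e^{kt}v$ decreases strictly. Thus $x$ rises to its maximum $h$ with $v>0$, and then falls with $v<0$. During the rise, $-\dot v\ge L-L^*+kv$. Hence $-\frac{d}{dt}F(v)\ge v$, and integration gives $F(p)\ge h$. During the fall, $w=-v$ starts at $0$ and obeys $\dot w\le k(u_*-w)$. Hence $w<u_*$ and $\frac{d}{dt}G(w)\le w$, and integration gives $G(q)\le h$. Therefore
\begin{equation}\label{arc}
q<u_*,\qquad G(q)\le F(p).
\end{equation}

Suppose $\ell>0$. By \eqref{ell}, there are zeros $t_1<t_2<\cdots$ tending to infinity with $0<q_n:=|v(t_n)|\to\ell$. Each $t_n$ is an isolated zero. For $n\ge2$ it is therefore the right end of an arc that begins no earlier than $t_{n-1}$. The initial speeds $p_n$ of these arcs satisfy $\limsup p_n\le\ell$ by \eqref{ell}. Now \eqref{arc} gives first $\ell\le u_*$, and then $\limsup G(q_n)\le F(\ell)<\infty$. Hence $\ell<u_*$ and $G(\ell)\le F(\ell)$, which means $\ell\le R$.

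If $L^*=0$, equality holds for $a\equiv0$. Otherwise take $a(0)=0$ and $\dot a(0)=R$, so that $(x,v)$ starts at $(0,R)$. In \eqref{v}, apply $\ddot a=L^*$ until $v=0$, and then $\ddot a=-L^*$ until $v=-R$. Both phases take finite time, because $\Ld>0$ and $R<u_*$. The differential inequalities above are now equalities. So $x$ rises to $F(R)$, and then $x=F(R)-G(-v)$, which first vanishes when $v=-R$. The state has moved from $(0,R)$ to $(0,-R)$. Repeating this arc with alternating signs gives $\ell=R$.
\end{proof}

By \eqref{Rbounds}, a large $k$ makes the worst asymptotic error small, whereas no increase of $L$ brings it below $L^*/k$.

\section{Examples}
\subsection{The Signal Simulated by Park}
The simulations in \cite{Park} use $a(t)=2\sin t+3\cos3t$, first with $k=L=3000$. Here $|\ddot a|\le29$ and $|\dddot a|\le83$, so $N<30$. Theorem~\ref{th:conv} applies with a wide margin to the first stage with an ideal sign function. This agrees with the convergence reported there.

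\subsection{A Sinusoid Without Convergence}
Bounded derivatives of all orders do not rescue the claim of \cite{Park}. Fix any $k>0$ and $L>L^*>0$. For small $T>0$, put
\[
\omega=\frac\pi T,\quad \theta=\frac{kT}{2},\quad
b=\frac{L}{k^2}(\theta-\tanh\theta)=O(T^3),
\]
and take
\[
a(t)=-b\cos\omega t-\frac{kb}{\omega}\sin\omega t .
\]
Then $\sup|\ddot a|=O(T)$, so \eqref{A} holds for small $T$. Define $g$ on $[0,T]$ by
\[
g(0)=b,\qquad
\dot g(t)=\frac Lk\Bigl(\frac{2e^{-kt}}{1+e^{-kT}}-1\Bigr).
\]
Direct calculation gives $\ddot g+k\dot g=-L$, $g(T)=-b$ and $\dot g(0)=-\dot g(T)=(L/k)\tanh\theta$.

The function $x=g-b\cos\omega t$ therefore vanishes at $0$ and $T$, and satisfies $\dot x(T)=-\dot x(0)$ and $\ddot x+k\dot x=\ddot a-L$. Also $\ddot x=-L+O(T)$ uniformly on $[0,T]$. For small $T$, it is thus strictly concave, and so positive on $(0,T)$. Its extension by $x(t+T)=-x(t)$ is $C^1$ and solves
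\[
\ddot x+k\dot x=\ddot a-L\sgn x .
\]
With $y=\dot x+kx$, this is a solution of \eqref{err} with $|y(nT)|=(L/k)\tanh\theta>0$ for all $n$. From the corresponding initial state, the SD fails to converge on a pure sinusoid.

\section{Conclusion}
For $L^*>0$, the condition $|\ddot a|\le L^*<L$ does not make the SD asymptotically exact. It guarantees an asymptotic error of at most $R\in(L^*/k,\,2L^*/k)$, and this value is attained. Under the added condition \eqref{B}, convergence follows from one Lyapunov inequality and one integration by parts. Nothing is claimed about measurement noise or about the series connection in \cite{Park}, whose later stages receive inputs that need not satisfy \eqref{A}.

\end{document}
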